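# Do Not Store the Subspace: The Memory Cost of Gradient Embedding Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient embedding perturbation (GEP) lowers the noise in private training by splitting each $p$-dimensional gradient into a component in a public $k$-dimensional subspace and a small residual. To do so it keeps a basis that is $k$ times the size of the model. We show that the need for this basis depends on the definition of privacy. Under $(\epsilon,\delta)$-differential privacy, logarithmically many vectors match the error of GEP up to a constant, for every $k$. The same algorithm runs on raw public gradients without estimating a subspace, and can then be polynomially more accurate than GEP. Under concentrated differential privacy, which GEP satisfies, the basis cannot be compressed. When the residual dominates the error and the dataset is large, every algorithm as accurate as GEP needs memory $\times$ passes $=\Omega(kp)$. The memory requirements of the two definitions can thus differ almost quadratically.

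## 1 Introduction

Private training usually clips the individual gradients $g_1,\dots,g_n\in\mathbb R^p$ to unit norm and adds $\mathcal N(0,\sigma^2I)$ to their sum (Abadi et al., 2016). The resulting error in the mean is $\sigma\sqrt p/n$, which grows with the model.

Yu et al. (2021a) introduced GEP to reduce this error. From *anchor gradients* computed on public data, GEP builds a basis of a $k$-dimensional subspace. It then clips and perturbs separately the embedding of each private gradient in that subspace and the residual. If the residuals have norm at most $r$, its error is

$$\frac{\sigma\sqrt{k+r^2p}}{n}.\tag{1}$$

The basis occupies $kp$ numbers, and Yu et al. identify this cost as what limits $k$ in practice. Neither non-private averaging nor isotropic perturbation needs more than $O(p)$ numbers. This leads to our question.

> *How much must an algorithm remember about the anchors in order to be as accurate as GEP?*

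Under $(\epsilon,\delta)$-privacy it needs very little. GEP uses its basis to shape the noise and to decide how much to clip. The first job requires only one sample of the noise. The second can be done with a few random *probes* whose covariance dominates the inverse noise covariance. Our algorithm, *basis-free GEP* (F-GEP), generates both in a single pass over the anchors.

Probes occasionally underestimate a residual, and $\delta$ absorbs this event. GEP itself has no such event: it satisfies Rényi privacy of all orders, or zCDP. Under zCDP, a modest group of gradients far from the subspace may slip through only with probability $e^{-\Omega(p)}$. We prove that this level of certainty costs $\Omega(p)$ bits for each of the $k$ directions.

| Algorithm | Privacy | Error in units of $\sigma/n$ | Bits of memory |
|---|---|---|---|
| Isotropic noise | zCDP | $\sqrt p$ | $\tilde O(p)$ |
| GEP | zCDP | $\sqrt{k+r^2p}$ | $\tilde O(kp)$ |
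| **F-GEP** | $(\epsilon,\delta)$ | $O(\sqrt{k+r^2p})$ | $\tilde O(p)$ |
| **Any $R$-pass algorithm** | zCDP | $O(\sqrt{k+r^2p})$ | $\Omega(kp/R)$ |

*Table 1: The last row assumes that $r$ is below a small constant, $k\le r^2p$ and $n\ge\sigma k\sqrt p$.*

We make three contributions. (1) We attain the error (1) with memory independent of $k$. (2) Given enough raw anchors with second moment $\Sigma$, the same algorithm replaces $\sqrt{k+r^2p}$ by about $\operatorname{tr}\Sigma^{1/2}$ for well-spread gradients, without forming a matrix. (3) We prove an unconditional memory lower bound under zCDP for any number of passes. The paper is theoretical, and we report no experiments.

### 1.1 Related work

Earlier work bears on our question in two ways, through algorithms and through lower bounds.

Subspace and covariance methods store a basis or a matrix (Yu et al., 2021a; Zhou et al., 2021; Gilani et al., 2025). Yu et al. (2021b) save memory by restricting each weight matrix to a low-rank update, which gives up general subspaces. Noise with covariance proportional to $\Sigma^{1/2}$ achieves the rate $\operatorname{tr}\Sigma^{1/2}$, which is nearly optimal for Gaussian data (Aumüller et al., 2024; Dagan et al., 2024). Those algorithms need $\Sigma$ to be diagonal or given explicitly, and dimension-free rates are impossible without information about it (Gaucher et al., 2026). We take the idea of clipping by random probes from Bu et al. (2021); see also Ullah et al. (2026). Their probes and noise are isotropic, so their error remains $\sigma\sqrt p/n$. Our new ingredient is the matched anisotropic pair.

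Dinur et al. (2023) showed, under cryptographic assumptions, that privacy can require extra memory. Epasto et al. (2026) proved unconditional bounds for user-level privacy in one-pass continual release. Our bound concerns item-level privacy, a single released mean and arbitrarily many passes, and it separates two privacy definitions. Its proof draws on information complexity (Bar-Yossef et al., 2004), strong data processing in communication (Braverman et al., 2016), and packing arguments (Hardt and Talwar, 2010; Bun and Steinke, 2016).

## 2 Preliminaries

All anchors and private gradients lie in the Euclidean unit ball of $\mathbb R^p$. We write $\bar g=\frac1n\sum_ig_i$ with $n\ge2$, and $\|x\|_A^2=x^\top Ax$. Logarithms and entropies are natural. Two private lists are *neighbors* if one arises from the other by setting one entry to zero. Anchors need no protection.

**Definition 1.** An algorithm is $(\epsilon,\delta)$-DP if its output laws $\nu,\nu'$ on any neighbors satisfy $\nu(E)\le e^\epsilon\nu'(E)+\delta$ for all $E$. It is $\rho$-zCDP if their Rényi divergences satisfy $D_\alpha(\nu\|\nu')\le\rho\alpha$ for all $\alpha>1$.

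We use four facts from Bun and Steinke (2016).

- $D_\alpha(\mathcal N(x,A)\|\mathcal N(x',A))=\frac\alpha2\|x-x'\|_{A^{-1}}^2$.
- Bounds on $D_\alpha$ add under adaptive composition.
- If $D_\alpha(\nu\|\nu')\le\rho\alpha$ for all $\alpha>1$, then the $(\epsilon,\delta)$ inequality holds with $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$.
- Under $\rho$-zCDP, inputs joined by $N$ neighboring steps have $D_\alpha\le N^2\rho\alpha$.

Yu et al. (2021a) prove that GEP with noise multiplier $\sigma$ is $\sigma^{-2}$-zCDP.

**Definition 2.** A *pass* reads either the anchor list or the private list, one vector at a time. An algorithm *uses $S$ bits* if its state between reads has $S$ bits. It starts in a fixed state, may perform any randomized computation on the state and the current vector, and outputs a randomized function of its final state.

**Definition 3.** In the *$(k,r)$-task*, the anchors are an orthonormal basis of a $k$-dimensional subspace $V$. An algorithm has *error* $\mathcal E$ if its output $\hat g$ satisfies $\mathbb E\|\hat g-\bar g\|\le\mathcal E$ whenever every $g_i$ is within distance $r$ of $V$. Privacy must hold for all private lists.

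## 3 Basis-free gradient embedding perturbation

Section 3.1 gives the algorithm and solves the $(k,r)$-task. Section 3.2 treats raw anchors, and Section 3.3 applies the result to training. Longer proofs are in Appendix B.

### 3.1 The F-GEP algorithm and its privacy

For arbitrary anchors $a_1,\dots,a_m$, define

$$P_j=I-a_ja_j^\top,\qquad b_j=\sqrt{2-\|a_j\|^2}\,a_j,\qquad Q_j=P_j\cdots P_1,\qquad f_j=Q_{j-1}^\top b_j,$$

with $Q_0=I$. Since $P_j^2+b_jb_j^\top=I$, we have $f_jf_j^\top=Q_{j-1}^\top Q_{j-1}-Q_j^\top Q_j$. Therefore

$$\sum_{l\le j}f_lf_l^\top+Q_j^\top Q_j=I\qquad\text{for every }j\le m.\tag{2}$$

This is the Parseval identity of the Kaczmarz iteration (Kwapień and Mycielski, 2001). The numbers $\langle f_j,g\rangle$ serve as the embedding of $g$, and $Q_mg$ serves as its residual. The algorithm computes neither.

> **Algorithm 1: F-GEP**
>
> **Input:** anchors; private gradients; weights $\omega_1,\dots,\omega_{m+1}>0$; threshold $C$; noise multiplier $\sigma$; number of probes $s$.
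>
> 1. Draw $z\sim\mathcal N(0,I/\omega_{m+1})$ and $h_1,\dots,h_s\sim\mathcal N(0,\omega_{m+1}I)$ independently.
> 2. For $j=m,\dots,1$, read $a_j$, draw fresh standard normal scalars $\xi_0,\dots,\xi_s$, and set
> $$z\leftarrow P_jz+\omega_j^{-1/2}\xi_0b_j,\qquad h_l\leftarrow P_jh_l+\omega_j^{1/2}\xi_lb_j\quad(l\le s).$$
> 3. For $i=1,\dots,n$, read $g_i$, compute $t_i=\big(\frac1s\sum_l\langle h_l,g_i\rangle^2\big)^{1/2}$, and add $\min\{1,C/t_i\}\,g_i$ to a running sum $v$.
> 4. Return $\hat g=(v+2\sigma Cz)/n$.

The algorithm stores $s+2$ vectors and takes $O((m+n)ps)$ arithmetic operations.

**Lemma 3.1.** Given the anchors, step 2 produces independent vectors $z\sim\mathcal N(0,M)$ and $h_1,\dots,h_s\sim\mathcal N(0,W)$, where

$$M=\sum_j\omega_j^{-1}f_jf_j^\top+\omega_{m+1}^{-1}Q_m^\top Q_m,\qquad W=\sum_j\omega_jf_jf_j^\top+\omega_{m+1}Q_m^\top Q_m.$$

Moreover, $M\succ0$ and $M^{-1}\preceq W$.

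*Proof.* The vector $b_j$ is subsequently multiplied by $P_1\cdots P_{j-1}=Q_{j-1}^\top$, and the initial vector by $Q_m^\top$. This gives the covariances. By (2) and Cauchy–Schwarz, $\langle g,y\rangle\le\|g\|_W\|y\|_M$ for all $g,y$. Taking $g=y$ shows that $M\succ0$. Taking $y=M^{-1}g$ gives $\|g\|_{M^{-1}}\le\|g\|_W$. ∎

Thus $t_i$ estimates an upper bound on the size of $g_i$ relative to the noise, whatever the anchors are.

**Theorem 3.2.** Let $\delta\in(0,1)$ and $0<\epsilon\le2\log(2/\delta)$. If

$$\sigma\ge\frac{2\sqrt{T\log(2/\delta)}}{\epsilon}\qquad\text{and}\qquad s\ge4\epsilon+4\log\frac{2T}\delta,$$

then $T$ calls of Algorithm 1 with fresh randomness are jointly $(\epsilon,\delta)$-DP. The anchors and each example's gradient may depend on earlier outputs.

With orthonormal anchors we recover the error of GEP.

**Corollary 3.3.** Take $\omega_1=\dots=\omega_k=1$, $\omega_{k+1}=r^{-2}$, $C=3$ and $s\ge4\log n$. Then Algorithm 1 solves the $(k,r)$-task with error at most $6\sigma\sqrt{k+r^2p}/n+n^{-2}$.

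### 3.2 An analysis of the residuals left by raw anchors

Suppose now that the anchors are independent draws from a distribution $\mathcal P$. For example, they may be gradients of public examples that are resampled and labeled at random. Let $\Sigma=\mathbb E\,aa^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and put $\Delta_k=\sum_{i>k}\lambda_i$.

**Lemma 3.4.** For an independent $a\sim\mathcal P$ and $1\le j\le m$,

$$\tfrac12\mathbb E\|f_j\|^2\le\mathbb E\|Q_{j-1}a\|^2\le\sum_i\min\{1/j,\,2\lambda_i\}.$$

The right side is at most $k/j+2\Delta_k$ for every $k$, so no rank has to be chosen. Evron et al. (2022) prove bounds of this type for random projections.

To control clipping we also need a tail bound for each fixed gradient. Berthier et al. (2020) give related bounds in expectation.

**Lemma 3.5.** Let $c_0\ge\dots\ge c_{m-1}\ge0$ and $A=\sum_{j<m}c_j(I-\Sigma)^{2j}$. Suppose that $\|a\|_A^2\le\Gamma$ almost surely, and fix $g$ in the unit ball with $\|g\|_A^2\le\Gamma$. For each integer $J\ge1$, with probability at least $1-4^{-J}$,

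$$\sum_{j<m}c_j\|Q_jg\|^2\le16J^2\Gamma.$$

Let $\Sigma_m$ be $\Sigma$ with every eigenvalue below $1/m$ raised to $1/m$. We assume that $\mathcal P$-almost every vector, and every private gradient, satisfies

$$g^\top\Sigma_m^{-1/2}g\le\Lambda,\qquad \tfrac1m\,g^\top\Sigma_m^{-1}g\le r^2.\tag{3}$$

The second form is a soft version of the squared residual. It counts the directions with $\lambda_i\le1/m$ in full and discounts the others. The private gradients need not come from $\mathcal P$, and privacy does not rely on (3).

**Theorem 3.6.** Assume (3). Take $\omega_j=\sqrt j$ for $j\le m$, $\omega_{m+1}=\Lambda/r^2$, $J=\lceil\log_2n\rceil$, $C=12J\sqrt\Lambda$ and $s\ge4\log n$. Then each gradient is clipped with probability at most $2/n^2$, and

$$\mathbb E\|\hat g-\bar g\|^2\le\frac{576\,\sigma^2J^2(12\Lambda^2+r^2p)+2}{n^2}.$$

**Remark 1.** Under $\mathcal P$, the two forms in (3) have means at most

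$$\operatorname{tr}\Sigma^{1/2}\le\sqrt k+\sqrt{p\Delta_k}\qquad\text{and}\qquad\sum_i\min\{\lambda_i,1/m\}\le k/m+\Delta_k.$$

Call the gradients *well spread* if (3) holds with constant multiples of these means. For such gradients, once $m\ge\min\{p,k/\Delta_k\}$, F-GEP matches (1) at $r^2=\Delta_k$ up to a factor $O(\log n)$. No $k$-dimensional subspace has a smaller mean squared residual than $\Delta_k$. As $m$ grows further, the term $r^2p$ vanishes and the rate $\operatorname{tr}\Sigma^{1/2}$ remains. The price is that F-GEP may read more anchors than an exact principal component analysis would.

The gain can be polynomial. Let the gradients be $\sum_i\pm\sqrt{\lambda_i}\,v_i$ with independent uniform signs, an unknown orthonormal basis $(v_i)$, and $\lambda_i\propto i^{-2}$ summing to one. With $m=p^2$, F-GEP has error $O(\log n\log p)$ in units of $\sigma/n$, for $\sigma\ge1$. With any subspace and any thresholds that avoid clipping, GEP has error $\Omega(\sqrt{k+p\Delta_k})=\Omega(p^{1/4})$.

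### 3.3 Private learning with F-GEP

Let $L$ be the average of $n$ convex $1$-Lipschitz losses on a closed convex set $\Theta$ of diameter at most one. At step $t$, draw fresh anchors at $\theta_t$, obtain $\hat g_t$ from Algorithm 1, and project $\theta_t-\eta\hat g_t$ onto $\Theta$. Let $\bar\theta$ be the average of the first $T$ iterates.

**Theorem 3.7.** Suppose that (3) holds at every $\theta\in\Theta$, where $\mathcal P$ may depend on $\theta$. Use the parameters of Theorem 3.6 with the smallest $\sigma$ and $s$ that also satisfy Theorem 3.2. For a suitable $\eta$, training is $(\epsilon,\delta)$-DP, stores $O(p\log(nT/\delta))$ numbers, and achieves

$$\mathbb E L(\bar\theta)-\min_\Theta L=O\left(\frac{(\Lambda+r\sqrt p)\log n\,\sqrt{\log(2/\delta)}}{n\epsilon}+\frac1{\sqrt T}+\frac1{n^2}\right).$$

## 4 Concentrated privacy needs the basis

We return to the $(k,r)$-task. The lower bound holds even though the algorithm is handed an exact basis and may reread it.

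**Theorem 4.1.** Let $p\ge50$, $1\le k\le p$, $0<\rho\le p/4$, $K\ge1$ and $0<r\le1/(160K)$. Suppose that a $\rho$-zCDP algorithm with $R$ passes and $S$ bits solves the $(k,r)$-task with error $Kr\sqrt p/(n\sqrt\rho)$. Then

$$RS+1\ \ge\ \frac{p}{10^6K^2}\,\min\Big\{k,\ \big\lfloor n\sqrt{\rho/p}\big\rfloor\Big\}.$$

In the hard instance, the subspace contains vectors $u_1,\dots,u_q$. The private list consists of groups of copies of nearby vectors $w_1,\dots,w_q$. Each group is too small for zCDP to reveal its vector without help from the anchors. So if $u_j$ is replaced by an unrelated vector, the algorithm must stop reporting the correct sum, except with probability $e^{-\Omega(p)}$.

The next lemma shows that a short transcript cannot be this reliable for every $j$. Let $D_j,\xi_j,\zeta_j$, for $j\le q$, be independent standard Gaussian vectors in $\mathbb R^p$, and set

$$u_j=D_j+\gamma\xi_j,\qquad w_j=D_j+\gamma\zeta_j.\tag{4}$$

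**Lemma 4.2.** Let $\Pi$ take finitely many values, with $\Pr(\Pi=\pi\mid u,w)=A_\pi(u)B_\pi(w)$ for nonnegative functions $A_\pi,B_\pi$. Let $\Pr_j$ denote the experiment in which $u_j$ is replaced by an independent copy before $\Pi$ is drawn. If $\Pr(\Pi\in E)\ge1/2$, then for some $j$,

$$\Pr\nolimits_j(\Pi\in E)\ge\frac12\exp\left(-\frac{4H(\Pi)}{\gamma^2q}\right).$$

The residual is essential to this lemma. At $\gamma=0$, comparing $\sum_ju_j$ with $\sum_jw_j$ would check all the groups at once.

Combining Theorem 4.1 with Corollary 3.3 and the bit counts of Appendix A gives the separation.

**Corollary 4.3.** Let $\epsilon\le1$, $\sigma=2\sqrt{\log(4/\delta)}/\epsilon$, $r\le1/2000$, $1\le k\le r^2p$ and $n\ge\sigma k\sqrt p$. Consider the $(k,r)$-task with error $12\sigma r\sqrt p/n$. The least possible value of $RS$ is $\tilde\Theta(kp)$ under $\sigma^{-2}$-zCDP, where GEP attains it. Under $(\epsilon,\delta)$-DP it is $\tilde O(p)$.

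For constant $r$ and $k=\lfloor r^2p\rfloor$, this is $\Omega(p^2)$ against $\tilde O(p)$.

One can also compare the two definitions at equal memory. Take $k\asymp\sqrt p$, $r\asymp p^{-1/4}$, $n\ge\sigma k\sqrt p$ and $RS=\tilde O(p)$. F-GEP has error $O(\sigma p^{1/4}/n)$. By Theorem 4.1, every zCDP algorithm has error $\tilde\Omega(\sigma\sqrt p/n)$, so the anchors save it at most logarithmic factors.

**Remark 2.** Some condition on $n$ is necessary. An algorithm can perturb the mean isotropically and then project it onto the anchors one at a time. This is the biased scheme of Zhou et al. (2021), which discards the residual. It is $\rho$-zCDP, stores $O(p)$ numbers, and has error at most $r+\sqrt k/(n\sqrt\rho)$. It therefore matches GEP when $n\sqrt{\rho/p}\le1$. Our bound starts to grow at the point where releasing the residual starts to improve accuracy.

## 5 Conclusion

The basis stored by GEP is unnecessary under $(\epsilon,\delta)$-DP. A noise vector and a few probes replace it, and they can exploit the whole anchor spectrum. Under zCDP, the memory of GEP is optimal up to logarithmic factors in the regime of Corollary 4.3, and the residual is the cause.

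The lower bound concerns one gradient release, and its constants are not optimized. We have not determined the exact memory requirement under zCDP when $1\ll n\sqrt{\rho/p}\ll k$ or when $k\gg r^2p$.

## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang. Deep learning with differential privacy. CCS, 2016.
- Aumüller, Lebeda, Nelson, Pagh. PLAN: Variance-aware private mean estimation. PoPETs, 2024.
- Bakry, Gentil, Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Bar-Yossef, Jayram, Kumar, Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- Berthier, Bach, Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS, 2020.
- Braverman, Garg, Ma, Nguyen, Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
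- Bu, Gopi, Kulkarni, Lee, Shen, Tantipongpipat. Fast and memory efficient differentially private-SGD via JL projections. NeurIPS, 2021.
- Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- Dagan, Jordan, Yang, Zakynthinou, Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS, 2024.
- Dinur, Stemmer, Woodruff, Zhou. On differential privacy and adaptive data analysis with bounded space. EUROCRYPT, 2023.
- Epasto, Lyu, Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.
- Evron, Moroshko, Ward, Srebro, Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- Gaucher, Linder, Smith, Ullman, Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
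- Gilani, Tasnim, Sankar, Kosut. GeoClip: Geometry-aware clipping for differentially private SGD. arXiv:2506.06549, 2025.
- Hardt, Talwar. On the geometry of differential privacy. STOC, 2010.
- Kwapień, Mycielski. On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. Studia Mathematica, 2001.
- Ullah, Aketi, Gupta, Zhang, Razaviyayn. Efficient DP-SGD for LLMs with randomized clipping. arXiv:2605.24879, 2026.
- Yu, Zhang, Chen, Liu. Do not let privacy overbill utility: Gradient embedding perturbation for private learning. ICLR, 2021a.
- Yu, Zhang, Chen, Yin, Liu. Large scale private learning via low-rank reparametrization. ICML, 2021b.
- Zhou, Wu, Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. ICLR, 2021.

## Appendix A. Complexity analysis

We check that both upper bounds for the $(k,r)$-task hold in the bit model of Definition 2. Here "poly" means a polynomial in $n,p,\sigma,1/r,1/\delta$, and $\epsilon\le1$.

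**GEP.** Store the basis on a grid of width $1/\mathrm{poly}$. Round each clipped embedding and residual toward zero on this grid before summing, and add the noise at the output. Rounding toward zero cannot increase sensitivity, so zCDP holds exactly. Clipping is $1$-Lipschitz, so a fine enough grid adds at most $n^{-2}$ to the error. The state has $\tilde O(kp)$ bits.

**F-GEP.** Round the stored vectors to a grid of width $\beta$ after each read, and output zero if an entry exceeds $1/\beta$. Couple this run with the exact one. The exact entries of $z$ and $h_l$ are always Gaussian with variance at most $r^{-2}$, so an overflow has probability at most $\beta\cdot\mathrm{poly}$. Each $P_j$ is a contraction and $t\mapsto\min\{1,C/t\}$ is $1/C$-Lipschitz. Without overflow, the two outputs therefore differ by at most $\beta\cdot\mathrm{poly}$.

Now add independent noise $\mathcal N(0,I/(pn^4))$ to both outputs. On every input, their laws are then within $\beta\cdot\mathrm{poly}$ in total variation. Taking $\beta=1/\mathrm{poly}$ turns $(\epsilon,\delta/2)$-DP into $(\epsilon,\delta)$-DP and adds at most $3n^{-2}$ to the error. The state has $\tilde O(p)$ bits.

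## Appendix B. Missing proofs

The Chernoff bound $(xe^{1-x})^{s/2}$ for the tail of $\chi_s^2$ at $xs$ gives

$$\Pr(\chi_s^2\le s/4)\le e^{-s/4},\qquad\Pr(\chi_s^2\ge2s)\le e^{-s/7},\qquad\Pr(\chi_s^2\ge4s)\le e^{-s/2}.\tag{5}$$

By Lemma 3.1, given the anchors and $g_i$, the variable $t_i^2$ has the law of $\|g_i\|_W^2\chi_s^2/s$.

### Proof of Theorem 3.2

Fix an example $i$. Let $\nu$ be the law of the $T$ outputs, and let $\nu_0$ be their law when example $i$ is always zeroed. Let $\nu'$ be their law when it is zeroed only in calls where $t_i<\|g_i\|_W/2$. By (5), the total variation distance between $\nu$ and $\nu'$ is at most $Te^{-s/4}\le e^{-\epsilon}\delta/2$.

Compare one call under $\nu'$ and $\nu_0$, given the same earlier outputs. The anchors and probes have the same law in both runs. Given these too, the outputs are Gaussian with covariance $(2\sigma C/n)^2M$. Their means differ either by zero or by a vector of $M^{-1}$-norm at most

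$$\frac1n\min\{1,C/t_i\}\,\|g_i\|_W\le\frac{2C}n.$$

Each call thus has $D_\alpha\le\alpha/(2\sigma^2)$ in both directions. Composition gives $D_\alpha\le\rho\alpha$ with $\rho=T/(2\sigma^2)\le\epsilon^2/(8\log(2/\delta))$. Since

$$\rho+2\sqrt{\rho\log(2/\delta)}\le\epsilon/4+\epsilon/\sqrt2\le\epsilon,$$

the pair $\nu',\nu_0$ satisfies the $(\epsilon,\delta/2)$ inequality in both directions. Replacing $\nu'$ by $\nu$ adds at most $\delta/2$. ∎

### Proof of Corollary 3.3

For orthonormal anchors, $f_j=a_j$ and $Q_k$ is the projection onto $V^\perp$. Hence $\operatorname{tr}M\le k+r^2p$ and $\|g_i\|_W^2\le2$. By (5), each gradient is clipped with probability at most $e^{-s/2}\le n^{-2}$. The noise has expected norm at most $6\sigma\sqrt{\operatorname{tr}M}/n$. ∎

### Proof of Lemma 3.4

Put $e_l=\mathbb E\|Q_la\|^2$. This sequence is nonincreasing because each $P_l$ is a contraction. Reversing the order of the anchors shows that $Q_l^\top$ and $Q_l$ have the same law. Since $\|f_l\|^2=(2-\|a_l\|^2)\|Q_{l-1}^\top a_l\|^2$, we get

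$$e_{l-1}\le\mathbb E\|f_l\|^2\le2e_{l-1}.$$

Take traces in (2), and apply Jensen's inequality with $\mathbb EQ_j=(I-\Sigma)^j$:

$$je_{j-1}\le\sum_{l\le j}\mathbb E\|f_l\|^2=p-\mathbb E\|Q_j\|_F^2\le\sum_i\big(1-(1-\lambda_i)^{2j}\big)\le\sum_i\min\{1,2j\lambda_i\}.\qquad∎$$

### Proof of Lemma 3.5

Let $x_j=Q_jg$, and let $\mathcal F_j$ be generated by $a_1,\dots,a_j$. Define linear maps $\Phi_l:\mathbb R^p\to\mathbb R^{mp}$ by

$$\Phi_ly=\big(\mathbf 1_{j\ge l}\sqrt{c_j}\,(I-\Sigma)^{j-l}y\big)_{0\le j<m}.$$

Since $c_j$ is nonincreasing, $\|\Phi_ly\|\le\|y\|_A$. Set

$$Y_l=\langle a_l,x_{l-1}\rangle\,\Phi_la_l,\qquad Z_j=\sum_{l=1}^j\big(Y_l-\mathbb E[Y_l\mid\mathcal F_{l-1}]\big).$$

Unrolling $x_l=(I-\Sigma)x_{l-1}-(a_la_l^\top-\Sigma)x_{l-1}$ gives

$$(\sqrt{c_j}\,x_j)_{j<m}=\Phi_0g-Z_{m-1}.\tag{6}$$

By (2), almost surely,

$$\sum_l\|Y_l\|^2\le\Gamma\sum_l\langle a_l,x_{l-1}\rangle^2\le\Gamma\sum_l\langle f_l,g\rangle^2\le\Gamma.$$

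So the martingale $Z$ has increments of norm at most $2\sqrt\Gamma$. It also satisfies $\mathbb E[\|Z_{m-1}-Z_\tau\|^2\mid\mathcal F_\tau]\le\Gamma$ for every stopping time $\tau\le m-1$.

Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $Z$ is at distance at least $2\sqrt\Gamma$ from $Z_{\tau_i}$. By Doob's maximal inequality, each successive time exists with conditional probability at most $1/4$. With probability at least $1-4^{-J}$, the time $\tau_J$ does not exist, and then

$$\|Z_{m-1}\|\le4(J-1)\sqrt\Gamma+2\sqrt\Gamma.$$

Since $\|\Phi_0g\|\le\sqrt\Gamma$, the vector (6) has norm at most $4J\sqrt\Gamma$. ∎

### Proof of Theorem 3.6

**Clipping.** Fix a private gradient $g$ and let $x_j=Q_jg$. We have $\langle f_j,g\rangle^2=\|x_{j-1}\|^2-\|x_j\|^2$. Summation by parts and the monotonicity of $\|x_j\|$ give

$$\|g\|_W^2\le\sum_{j<m}c_j\|x_j\|^2,\qquad c_j=\sqrt{j+1}-\sqrt j+\frac{\Lambda}{r^2m}.$$

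For $\lambda\in[0,1]$, let $U\in\{1,\dots,m\}$ satisfy $\Pr(U>j)=(1-\lambda)^{2j}$ for $j<m$. Then

$$\sum_{j<m}(1-\lambda)^{2j}=\mathbb EU\le\min\{m,1/\lambda\},\qquad\sum_{j<m}(\sqrt{j+1}-\sqrt j)(1-\lambda)^{2j}=\mathbb E\sqrt U\le\sqrt{\mathbb EU}.$$

The matrix of Lemma 3.5 therefore satisfies $A\preceq\Sigma_m^{-1/2}+\frac\Lambda{r^2m}\Sigma_m^{-1}$, and (3) lets us take $\Gamma=2\Lambda$. By that lemma and (5),

$$t_i\le2\|g_i\|_W\le8J\sqrt{2\Lambda}\le C$$

except with probability $4^{-J}+e^{-s/2}\le2/n^2$. The norm $\|v/n-\bar g\|$ is at most the fraction of clipped gradients, which is at most one. Its first and second moments are thus at most $2/n^2$.

**Noise.** Comparing a decreasing sum with its integral gives

$$\sum_{j\le m}\min\{j^{-3/2},2\lambda j^{-1/2}\}\le\min\{4\lambda\sqrt m,\,4\sqrt{2\lambda}\}\le6\lambda\min\{\sqrt m,\lambda^{-1/2}\}.$$

Lemma 3.4 and (3) now yield

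$$\mathbb E\operatorname{tr}M\le12\operatorname{tr}(\Sigma\Sigma_m^{-1/2})+r^2p/\Lambda\le12\Lambda+r^2p/\Lambda.$$

Given the anchors and probes, $z$ has mean zero. Hence the mean squared error is at most $2/n^2+(2\sigma C/n)^2\,\mathbb E\operatorname{tr}M$. ∎

### Proof of Theorem 3.7

Privacy is Theorem 3.2, and the memory bound follows from the value of $s$. The anchors are fresh, so the preceding proof applies conditionally on $\theta_t$. It shows that $\hat g_t$ has conditional bias at most $2/n^2$ and that

$$\mathbb E\|\hat g_t\|^2\le G^2:=1+576\,\sigma^2J^2(12\Lambda^2+r^2p)/n^2.$$

Let $\theta_*$ minimize $L$. Projection gives

$$\|\theta_{t+1}-\theta_*\|^2\le\|\theta_t-\theta_*\|^2-2\eta\langle\hat g_t,\theta_t-\theta_*\rangle+\eta^2\|\hat g_t\|^2.$$

Summing, taking expectations and using convexity bounds the excess risk by $\frac1{2\eta T}+\frac{\eta G^2}2+\frac2{n^2}$. Take $\eta=1/(G\sqrt T)$ and substitute $\sigma^2=4T\log(2/\delta)/\epsilon^2$. ∎

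### Proof of Lemma 4.2

Write $I_j=I(D_j;\Pi\mid D_{-j})$ and $X_j=(u_j,w_j)$.

**Step 1: some $I_j$ is small.** We use the Gaussian strong data processing inequality. If $Z,Z'$ are standard Gaussian vectors and $Z'$ is independent of $(Z,\Pi)$, then

$$I\big(\varrho Z+\sqrt{1-\varrho^2}\,Z';\,\Pi\big)\le\varrho^2I(Z;\Pi).$$

This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5), applied to the law of $Z$ given $\Pi$.

Take $Z=(u_j+w_j)/\sqrt{4+2\gamma^2}$ and $\varrho^2=2/(2+\gamma^2)$. The Gaussian vector $D_j-\varrho Z$ has covariance $(1-\varrho^2)I$ and is uncorrelated with $(u,w,D_{-j})$. It is therefore independent of $(u,w,D_{-j},\Pi)$. Applying the inequality conditionally on $D_{-j}$ gives

$$I_j\le\varrho^2I(X_j;\Pi\mid D_{-j})=\varrho^2\big(I_j+I(X_j;\Pi\mid D)\big).$$

The equality is the chain rule together with $I(D_j;\Pi\mid X_j,D_{-j})=0$. Rearranging gives $I_j\le\frac2{\gamma^2}I(X_j;\Pi\mid D)$. The $X_j$ are independent given $D$, so

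$$\sum_jI_j\le\frac2{\gamma^2}I(X_1,\dots,X_q;\Pi\mid D)\le\frac{2H(\Pi)}{\gamma^2}.$$

Fix $j$ with $I_j\le2H(\Pi)/(\gamma^2q)$.

**Step 2: replacing $u_j$ can go unnoticed.** Let $F_\pi(D)=\mathbb E[A_\pi(u)\mid D]$ and $G_\pi(D)=\mathbb E[B_\pi(w)\mid D]$. Since $u$ and $w$ are independent given $D$,

$$\phi_\pi(D):=\Pr(\Pi=\pi\mid D)=F_\pi(D)G_\pi(D).$$

Let $\mathbb E_j$ average over $D_j$ alone, and put $\bar\phi_\pi=\mathbb E_j\phi_\pi$. Under $\Pr_j$, the two inputs are independent given $D_{-j}$. By Cauchy–Schwarz,

$$\Pr\nolimits_j(\Pi=\pi)=\mathbb E\big[\mathbb E_jF_\pi\cdot\mathbb E_jG_\pi\big]\ge\mathbb E\big[(\mathbb E_j\sqrt{\phi_\pi})^2\big].$$

Where $\bar\phi_\pi>0$, let $\psi=\phi_\pi/\bar\phi_\pi$ and $\kappa(\pi,D_{-j})=\mathbb E_j[\psi\log\psi]\ge0$. Then $\mathbb E\,\kappa(\Pi,D_{-j})=I_j$. Jensen's inequality under the density $\psi$ gives $\mathbb E_j\sqrt\psi\ge e^{-\kappa/2}$, so

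$$\Pr\nolimits_j(\Pi=\pi)\ge\mathbb E\big[\bar\phi_\pi e^{-\kappa(\pi,D_{-j})}\big].$$

Sum over $\pi\in E$, and apply Jensen's inequality conditionally on $\Pi\in E$:

$$\Pr\nolimits_j(\Pi\in E)\ge\mathbb E\big[\mathbf 1_{\Pi\in E}\,e^{-\kappa(\Pi,D_{-j})}\big]\ge\Pr(\Pi\in E)\,e^{-I_j/\Pr(\Pi\in E)}\ge\tfrac12e^{-2I_j}.\qquad∎$$

### Proof of Theorem 4.1

**The instance.** Set

$$N=\Big\lfloor\tfrac12\sqrt{p/\rho}\Big\rfloor,\qquad q=\min\{k,\lfloor n/N\rfloor\},\qquad\gamma=\frac1{160K},\qquad\mu=\frac r{2\gamma\sqrt p}.$$

Since $\rho\le p/4$, we have $N\ge\frac14\sqrt{p/\rho}$ and $\rho N^2\le p/4$. Also $q\ge\min\{k,\lfloor n\sqrt{\rho/p}\rfloor\}$, so we may assume $q\ge1$.

Draw $u,w$ as in (4). The anchors are an orthonormal basis, computed from $u$ alone, of a $k$-dimensional subspace containing $u_1,\dots,u_q$. For each $j$, the private list contains $N$ copies of the projection of $\mu w_j$ onto the unit ball. Its remaining entries are zero. Put $y=n\hat g/(N\mu)$, and say that the run *succeeds* if

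$$\Big\|y-\sum_jw_j\Big\|\le\sqrt p/5.$$

**Accuracy makes success likely.** By (5), except with probability $2qe^{-p/7}\le1/4$, every $j$ satisfies $\|w_j\|\le2\sqrt p$ and $\|w_j-u_j\|\le2\gamma\sqrt p$. In that case $\|\mu w_j\|\le r/\gamma\le1$, and $\mu w_j$ is within distance $r$ of the subspace. The error guarantee then applies. By Markov's inequality, with conditional probability at least $3/4$,

$$\Big\|y-\sum_jw_j\Big\|\le\frac{4Kr\sqrt{p/\rho}}{N\mu}\le32K\gamma\sqrt p=\frac{\sqrt p}5.$$

So the run succeeds with probability at least $1/2$.

**Small memory preserves some chance of success.** Let $\Pi$ consist of the states at the ends of the $R$ passes, together with the success bit. Given the previous state, the state after an anchor pass has a law depending only on $u$. After a private pass, that law depends only on $w$. Given the final state, the law of the success bit depends only on $w$. Hence $\Pi$ has the product form required by Lemma 4.2, and $H(\Pi)\le RS+1$. For some $j$,

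$$\Pr\nolimits_j(\text{success})\ge\frac12\exp\left(-\frac{4(RS+1)}{\gamma^2q}\right).\tag{7}$$

**Privacy limits that chance.** Under $\Pr_j$, the vector $w_j$ is independent of the anchors and of $w_{-j}$. Condition on these. Let $\nu_{w_j}$ be the law of $y$, and let $\nu_0$ be its law when group $j$ is zeroed. The law $\nu_0$ does not depend on $w_j$. Group privacy gives

$$D_2(\nu_{w_j}\|\nu_0)\le2\rho N^2\le p/2.$$

Let $\mathcal B_{w_j}$ be the ball of successful values of $y$. By Cauchy–Schwarz,

$$\nu_{w_j}(\mathcal B_{w_j})\le e^{p/4}\sqrt{\nu_0(\mathcal B_{w_j})}.$$

The density of $w_j$ is at most $(2\pi)^{-p/2}$, and a ball of radius $\sqrt p/5$ has volume at most $(2\pi e/25)^{p/2}$. Therefore

$$\mathbb E_{w_j}\nu_0(\mathcal B_{w_j})\le(e/25)^{p/2}\le e^{-p}.$$

Jensen's inequality now gives

$$\Pr\nolimits_j(\text{success})\le e^{-p/4}.\tag{8}$$

Combining (7) and (8) yields $4(RS+1)/(\gamma^2q)\ge p/4-\log2\ge p/5$. Hence

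$$RS+1\ge\frac{\gamma^2qp}{20}\ge\frac{qp}{10^6K^2}.\qquad∎$$
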